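# Selecting Diverse and Representative Features via Determinantal Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a set of features can be both diverse and representative. Diversity means that the smallest eigenvalue of its covariance matrix is bounded away from zero. Representativeness means that it explains almost all of the variance in the data. We prove that the two are always compatible, with no dependence on the dimension: every family of unit vectors has a subset that explains a $1-\epsilon$ fraction of the total variance and has smallest eigenvalue $\Omega(\epsilon^3)$. The subset can be randomized so that each individual feature has expected $R^2$ at least $1-\epsilon$. This is a spanning form of the Bourgain–Tzafriri restricted invertibility principle. No general bound can exceed $\epsilon^2$, and we reach this ceiling up to a logarithmic factor. The results are existential.

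## 1 Introduction

Das, Dasgupta and Kumar [6] argued that selected features should be diverse. Such features should avoid redundancy, represent the whole feature space, and give regression coefficients that withstand noise. They pursued these goals by adding a submodular spectral regularizer to the $R^2$ objective. A guarantee for this sum, however, does not bound the smallest eigenvalue of the selected covariance matrix $C_S$. Nor does it bound the noise amplification $\operatorname{tr}(C_S^{-1})$, which they identified as a natural regularizer and set aside because it is not submodular.

In this paper we ask whether the goals can be met together at all. Does every data set, however correlated, contain a well-conditioned set of features that explains nearly all of it?

The classical answer deteriorates with the size of the set. For unit features, choose $S$ to maximize $\det(C_S)/\epsilon^{|S|}$. Every feature is then within squared distance $\epsilon$ of the span of $S$, and the diagonal entries of $C_S^{-1}$ are at most $1/\epsilon$. This gives $\lambda_{\min}(C_S)\ge\epsilon/|S|$. We show that the dependence on $|S|$ disappears when the squared distance is bounded in expectation.

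We prove the following for any features $X_1,\dots,X_n\in\mathbb R^m$ of norm at most one.

(i) There is a random subset $S$ that always satisfies $\lambda_{\min}(C_S)\ge 10^{-11}\epsilon^3$ and leaves every feature an expected squared residual of at most $\epsilon$. It also satisfies $\mathbb E\operatorname{tr}(C_S^{-1})\le 3\,\mathbb E|S|/\epsilon$ (Theorem 9).

(ii) The eigenvalue bound can be replaced by $\Omega(\epsilon^2/\log(4m/\epsilon))$ (Theorem 11). In general it cannot exceed $\epsilon^2$ (Proposition 14).

(iii) Consequently, every matrix has a well-invertible set of columns that captures a $1-\epsilon$ fraction of its squared Frobenius norm (Corollary 12). Also, a diverse set chosen before the target is known competes with the Lasso on every target (Corollary 13).

## 2 Related work

The closest results are restricted invertibility theorems, beginning with Bourgain and Tzafriri [3] and continuing with [5, 12, 19]. Spielman and Srivastava [16] show that a matrix $A$ with $n$ columns has $\lfloor(1-\epsilon)\|A\|_F^2/\|A\|_2^2\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $(1-\sqrt{1-\epsilon})^2\|A\|_F^2/n$. Naor and Youssef [13] obtain larger sets from the tail of the spectrum. These theorems control the *number* of selected columns. That number determines the explained variance when the nonzero singular values of $A$ are equal, but not in general. Corollary 12 controls the explained variance for every spectrum, at the cost of one more factor of $\epsilon$.

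Column subset selection [4, 7, 9] controls the residual, but does not provide a dimension-free bound on the smallest eigenvalue. Strong rank-revealing QR [8] controls both quantities, with losses polynomial in the dimensions. For spatially decaying kernels, Terenin et al. [17] obtain stability from a minimum separation between the selected points. We know of no published dimension-free guarantee of both properties for arbitrary vectors.

Several ingredients come from earlier work. The barrier $C_S-bI$ is that of [16], and weighting sets by determinants is the idea of volume sampling [7]. Lemma 4 is a discrete instance of the Georgii–Nguyen–Zessin identity [14], and Lemma 6 uses Horvitz–Thompson weighting [10]. Lemma 7 is a one-sided, stable relative of spectral sparsification [2]. Dimension-free bounds on an averaged resolvent under a determinant-tilted measure also appear in Akbas and Sra [1].

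## 3 Preliminaries

Let $X_1,\dots,X_n\in\mathbb R^m$ satisfy $\|X_i\|\le1$. Norms without a subscript are Euclidean or spectral. For $S\subseteq[n]$, let $X_S$ be the matrix with columns $X_i$, $i\in S$. Write
$$C_S=X_S^TX_S,\qquad M_S=X_SX_S^T,$$
and let $P_S$ be the orthogonal projection onto the span of these columns. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

The residual of a target $Z$ is $r_Z(S)=\|Z-P_SZ\|^2$. For a unit target it equals $1-R_Z^2(S)$. We write $r_j$ when $Z=X_j$.

**Definition 1 (Diverse and representative sets)** *A set $S$ is $b$-diverse if $C_S\succ bI$. The empty set counts as $b$-diverse. A random set $S$ is $\epsilon$-representative if $\mathbb E\,r_j(S)\le\epsilon$ for every $j\in[n]$.*

Fix $0<b<1$. Subsets of $b$-diverse sets are $b$-diverse. Let $\Delta(S)=\det(C_S-bI)$ if $S$ is $b$-diverse, with $\Delta(\emptyset)=1$, and let $\Delta(S)=0$ otherwise. For $b$-diverse $S$, define the *slack* of a feature by
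$$s_j(S)=\Delta(S+j)/\Delta(S)\quad(j\notin S),\qquad s_j(S)=0\quad(j\in S).$$

### 3.1 Shifted regression

A feature can have no slack and still have a large residual. The gap is governed by the *shifted* regression coefficients and residual vector,
$$\gamma(S)=(C_S-bI)^{-1}X_S^TZ,\qquad v(S)=Z-X_S\gamma(S).$$
We extend $\gamma(S)$ by zeros outside $S$.

**Lemma 2** *Let $S$ be $b$-diverse and $\|Z\|\le1$. Write $\gamma=\gamma(S)$ and $v=v(S)$.*

*(a) We have $\|v\|^2\le r_Z(S)+b\|\gamma\|^2$, $\;v^TM_Sv=b^2\|\gamma\|^2$, and $\|X_S\gamma\|^2\le2+2b\|\gamma\|^2$.*

*(b) If $Z=X_j$, then $s_j(S)\le r_j(S)\le s_j(S)+b+b\|\gamma\|^2$.*

*(c) If $s_j(S)>0$, then $\gamma_j(S+j)=\langle X_j,v\rangle/s_j(S)$ and $\langle X_j,v\rangle^2\le2+2\sqrt b\,\|\gamma\|$.*

**Proof.** Let $\lambda_l>b$ be the nonzero eigenvalues of $M_S$, with orthonormal eigenvectors $u_l$. Put $z_l=\langle Z,u_l\rangle$. Then
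$$\|\gamma\|^2=\sum_l\frac{\lambda_lz_l^2}{(\lambda_l-b)^2},\qquad X_S\gamma=P_SZ+h,\qquad h=\sum_l\frac{bz_l}{\lambda_l-b}u_l .$$
Thus $\|h\|^2\le b\|\gamma\|^2$, and $v=(Z-P_SZ)-h$ is an orthogonal decomposition. Together with $X_S^Tv=-b\gamma$, this gives (a).

Part (b) is trivial for $j\in S$. For $j\notin S$, put $x_l=\langle X_j,u_l\rangle$. The Schur complement formula gives
$$s_j(S)=\Big(r_j(S)-b-b\sum_l\frac{x_l^2}{\lambda_l-b}\Big)_+ . \tag{1}$$
When $Z=X_j$, the sum is at most $\|\gamma\|^2$, which proves (b).

The identity in (c) is block elimination. If $s_j(S)>0$, then (1) gives $b\sum_lx_l^2/(\lambda_l-b)\le1$. Two applications of Cauchy–Schwarz yield
$$\langle X_j,h\rangle^2\le b\sum_l\frac{z_l^2}{\lambda_l-b}\le b\Big(\sum_l\frac{z_l^2}{\lambda_l}\Big)^{1/2}\|\gamma\|\le\sqrt b\,\|\gamma\|.$$
Since $|\langle X_j,Z-P_SZ\rangle|\le1$, the inequality in (c) follows. ∎

## 4 The selection rule

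In this section we define the random set and reduce its analysis to a bound on $\mathbb E\|\gamma\|^2$. The rule first chooses a *pool* $U$ of features and then samples a diverse subset of it. Optimality of the pool makes every expected slack small (Lemma 3). Squaring the determinant gives an exchange inequality for $\gamma$ (Lemma 4). Finally, the pool itself turns out to be nearly independent (Lemma 6).

The parameters are $b,\eta\in(0,1)$ and $0<\delta\le1/20$. For $U\subseteq[n]$ and $w\in(0,\infty)^U$, let
$$\Omega(U,w)=\sum_{S\subseteq U}\Delta(S)^2\,\eta^{-2|S|}\prod_{i\in U\setminus S}w_i, \tag{2}$$
and let $\phi(t)=2\big(t-\delta-\delta\ln(t/\delta)\big)$. Note that $\Omega>0$, $\phi\ge0$ and $\phi(\delta)=0$.

1: Choose $(U,w)$ maximizing $F(U,w)=\ln\Omega(U,w)-\sum_{i\in U}\phi(w_i)$.

2: Output $S\subseteq U$ with probability $\mu(S)$ proportional to its term in (2).

The maximum exists. For fixed $U$, the objective is at most a constant plus $\sum_i\big((\ln w_i)_+-\phi(w_i)\big)$, and each summand tends to $-\infty$ at $0$ and at $\infty$.

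The output is always $b$-diverse. We call $T=U\setminus S$ the set of *vacancies*. For $b$-diverse $S\subseteq U$ and $j\in T$,
$$\mu(S+j)=\mu(S)\,\frac{s_j(S)^2}{\eta^2w_j}. \tag{3}$$

**Lemma 3** *The weights satisfy $\delta\le w_i\le2\delta$, and the following hold.*

*(a) $\Pr[A\subseteq T]\le\prod_{i\in A}w_i$ for every $A\subseteq U$.*

*(b) The covariance matrix of the indicator vector of $S$ is at most $4\delta I$.*

*(c) $\mathbb E\,s_j(S)^2\le\eta^2$ for every $j\in[n]$.*

**Proof.** Removing $A$ from the pool multiplies $\Omega$ by $\Pr[A\subseteq T]/\prod_{i\in A}w_i$ and does not increase the penalty. Optimality gives (a).

Next, differentiate $F$ in the variables $\ln w_i$. The first- and second-order conditions are
$$\Pr[i\in T]=2(w_i-\delta),\qquad \operatorname{Cov}(\mathbf 1_T)\preceq\operatorname{diag}(2w_i).$$
Since $0\le\Pr[i\in T]\le w_i$, we get $\delta\le w_i\le2\delta$, and (b) follows.

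Adding $j\notin U$ to the pool with weight $\delta$ costs no penalty and multiplies $\Omega$ by $\delta+\mathbb E s_j^2/\eta^2$. This factor is at most $1$. For $j\in U$, summing (3) gives $\mathbb E s_j^2=\eta^2w_j\Pr[j\in S]$. This proves (c). ∎

**Lemma 4** *For any target $Z$ with $\|Z\|\le1$ and any non-negative set functions $\chi_j$, $j\in U$,*
$$\mathbb E\sum_{i\in S}\chi_i(S-i)\,\gamma_i(S)^2\le\frac1{\eta^2\delta}\,\mathbb E\sum_{j\in T:\,s_j(S)>0}\chi_j(S)\,\langle X_j,v(S)\rangle^2 .$$

**Proof.** By (3) and Lemma 2(c), whenever $j\in T$ and $s_j(S)>0$,
$$\mu(S+j)\,\gamma_j(S+j)^2=\mu(S)\,\frac{\langle X_j,v(S)\rangle^2}{\eta^2w_j}.$$
Every $b$-diverse subset of $U$ containing $j$ arises exactly once as such an $S+j$. Multiply by $\chi_j(S)$, sum, and use $w_j\ge\delta$. ∎

For a fixed target, write $R=\mathbb E\,r_Z(S)$ and $G=\mathbb E\|\gamma(S)\|^2$. Both are finite sums.

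**Proposition 5** *Suppose that $b\le\eta/10$ and that every target with $\|Z\|\le1$ satisfies*
$$bG\le(R+\eta)/10. \tag{4}$$
*Then $S$ is $2\eta$-representative.*

**Proof.** Take $Z=X_j$. Lemmas 2(b) and 3(c) give $R\le\eta+b+bG\le1.2\eta+R/10$. ∎

**Lemma 6** *Let $B=C_U+5\delta I$. For every $i\in U$,*
$$\mathbb E\big[\mathbf 1_{i\in S}\;s_i(S-i)^{-2}\big]\le\eta^{-2}\qquad\text{and}\qquad (B^{-1})_{ii}\le4/\eta .$$

**Proof.** By (3), the expectation equals $\Pr[i\in T,\ s_i(S)>0]/(\eta^2w_i)$. Lemma 3(a) bounds this by $\eta^{-2}$.

Markov's inequality now gives $\Pr[i\in S,\ s_i(S-i)\le\eta/2]\le1/4$. Also $\Pr[i\notin S]\le1/10$. Since $r_i\ge s_i$, we obtain $\mathbb E\,r_i(S-i)\ge\eta/4$.

Take $\beta\in\mathbb R^U$ with $\beta_i=1$. Put $p_l=\Pr[l\in S]\ge9/10$ and
$$Y=X_i+\sum_{l\in S-i}\frac{\beta_l}{p_l}X_l .$$
Then $\|Y\|^2\ge r_i(S-i)$ and $\mathbb EY=X_U\beta$. Applying Lemma 3(b) to each coordinate of $Y$,
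$$\mathbb E\|Y-\mathbb EY\|^2\le4\delta\sum_{l\ne i}\frac{\beta_l^2\|X_l\|^2}{p_l^2}\le5\delta\|\beta\|^2 .$$
Hence $\beta^TB\beta\ge\mathbb E\|Y\|^2\ge\eta/4$. The minimum of $\beta^TB\beta$ subject to $\beta_i=1$ is $1/(B^{-1})_{ii}$. ∎

## 5 Guarantees for diversity

In this section we prove (4). With $\chi\equiv1$, Lemma 4 bounds $G$ in terms of $v^TM_Tv$. This would suffice if $M_T$ were always at most a constant multiple of $I+M_S$. In high dimension, however, some group of correlated features may be almost entirely vacant, and $v$ may concentrate there.

We therefore choose weights $\chi_j(S)$ that discount such groups. The weights must be large on most of the mass of $\gamma$. They must also barely change when one feature is removed, because Lemma 4 evaluates $\chi_i$ at $S-i$.

### 5.1 Stable thinning

Throughout, $K=800$.

**Lemma 7** *Let $(y_i)_{i\in U}$ be vectors of norm at most $1$, and write $N_A=\sum_{i\in A}y_iy_i^T$. For each $A\subseteq U$ there is a distribution $\nu_A$ on subsets $J\subseteq A$ such that:*

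*(a) $N_A\preceq K(I+N_J)$ for every $J$ in the support of $\nu_A$;*

*(b) $\nu_A$ and $\nu_{A+i}$ are within total variation distance $1/10$.*

**Proof.** Let $\kappa=1/20$ and
$$W=W(A,J)=40I+N_J-\kappa N_A .$$
Put $\omega_A(J)=\kappa^{|J|}(1-\kappa)^{|A\setminus J|}\det(W)^2$ if $W\succ0$, and $\omega_A(J)=0$ otherwise. Since $\omega_A(A)>0$, we can normalize $\omega_A$ to a distribution $\nu_A$. The condition $W\succ0$ gives (a).

We claim that every fixed $u$ with $\|u\|\le1$ satisfies
$$\mathbb E_{\nu_A}\,u^TW^{-1}u\le1/40. \tag{5}$$
Let $g=W^{-1}u$. Adding $i\in A\setminus J$ to $J$ preserves $W\succ0$. It multiplies $\det W$ by $1+y_i^TW^{-1}y_i$ and divides $\langle y_i,g\rangle$ by the same number. Therefore
$$(1-\kappa)\,\mathbb E\big[\mathbf 1_{i\in J}\langle y_i,g\rangle^2\big]\ge\kappa\,\mathbb E\big[\mathbf 1_{i\notin J}\langle y_i,g\rangle^2\big].$$
It follows that
$$\mathbb E\langle u,g\rangle=\mathbb E\,g^TWg=40\,\mathbb E\|g\|^2+\sum_{i\in A}\mathbb E\big[(\mathbf 1_{i\in J}-\kappa)\langle y_i,g\rangle^2\big]\ge40\big(\mathbb E\langle u,g\rangle\big)^2,$$
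which proves (5).

Now let $i\notin A$. For $J$ in the support of $\nu_A$,
$$\omega_{A+i}(J)=(1-\kappa)\,\omega_A(J)f(J),\qquad f(J)=\big(1-\kappa\,y_i^TW(A,J)^{-1}y_i\big)_+^2 .$$
For other $J\subseteq A$, both weights vanish. We have $0\le f\le1$, and (5) gives $\mathbb E_{\nu_A}f\ge1-\kappa/20$. Both $\nu_A$ and $\nu_{A+i}(\,\cdot\mid i\notin J)$ are pointwise at least $f\nu_A$. Their distance is therefore at most $\kappa/20$.

It remains to bound $q=\nu_{A+i}(i\in J)$. Comparing $J$ with $J-i$ and applying (5) to $\nu_{A+i}$,
$$1-q=\frac{1-\kappa}{\kappa}\,\mathbb E_{\nu_{A+i}}\Big[\mathbf 1_{i\in J}\big(1-y_i^TW^{-1}y_i\big)_+^2\Big]\ge\frac{1-\kappa}{\kappa}\Big(q-\frac1{20}\Big).$$
Thus $q\le\kappa+(1-\kappa)/20$. The total distance is at most $q+\kappa/20\le1/10$. ∎

We apply this lemma twice, once to the selected features and once to the vacancies.

**Lemma 8** *There are functions $\chi_j:2^U\to[0,1]$, $j\in U$, such that for every $S\subseteq U$:*

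*(a) $\sum_{j\in U}\chi_j(S)X_jX_j^T\preceq K(I+M_S)$;*

*(b) every vector $\gamma$ supported on $S$ satisfies*
$$\sum_{i\in S}\chi_i(S-i)\,\gamma_i^2\ge\frac45\|\gamma\|^2-\frac{4K}{\eta}\Big(\|X_S\gamma\|^2+5\delta\|\gamma\|^2\Big).$$

**Proof.** Let $y_i=\sqrt{\eta/4}\,B^{-1/2}e_i$, and let $N_A$ refer to these vectors. By Lemma 6, $\|y_i\|\le1$. Given $S$, use Lemma 7 to draw, independently, $J_1\subseteq S$ for the vectors $X_i$ and $J_2\subseteq U\setminus S$ for the vectors $y_i$.

Call $S'\subseteq U$ *consistent* with $(J_1,J_2)$ if
$$M_{S'}\preceq K(I+M_{J_1})\qquad\text{and}\qquad N_{U\setminus S'}\preceq K(I+N_{J_2}).$$
The set $S$ itself is consistent. Let $S'$ be the first consistent set in a fixed ordering of $2^U$, so that $S'$ depends only on $(J_1,J_2)$. Define $\chi_j(S)=\Pr[j\in S']$.

Since $J_1\subseteq S$, we always have $M_{S'}\preceq K(I+M_S)$. Averaging gives (a).

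For (b), evaluate the second consistency condition at $\xi=B^{1/2}\gamma$. Here $\langle y_i,\xi\rangle^2=\eta\gamma_i^2/4$, which vanishes for $i\in J_2$. Hence $\frac\eta4\sum_{i\notin S'}\gamma_i^2\le K\gamma^TB\gamma$. Averaging gives
$$\sum_{i\in S}\chi_i(S)\,\gamma_i^2\ge\|\gamma\|^2-\frac{4K}{\eta}\gamma^TB\gamma .$$
By Lemma 7(b), replacing $S$ with $S-i$ changes the law of $(J_1,J_2)$ by at most $1/5$ in total variation. So $\chi_i(S-i)\ge\chi_i(S)-1/5$, and (b) follows. ∎

### 5.2 A dimension-free bound

**Theorem 9** *For any features of norm at most $1$ and any $0<\epsilon<1$, there is an $\epsilon$-representative random set $S$ that is always $10^{-11}\epsilon^3$-diverse. It has two further properties.*

*(a) $\mathbb E\operatorname{tr}(C_S^{-1})\le3\,\mathbb E|S|/\epsilon$.*

*(b) If all features lie within squared distance $\epsilon/40$ of a subspace of dimension $k\ge1$, then always $|S|<2k$.*

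**Proof.** Use the selection rule with
$$\eta=\frac\epsilon2,\qquad\delta=\frac{\eta}{100K},\qquad b=\frac{\eta^2\delta}{30K}=\frac{\epsilon^3}{24000K^2}>10^{-11}\epsilon^3 .$$
Fix a target with $\|Z\|\le1$, and apply Lemma 4 with the weights of Lemma 8.

By Lemmas 8(b) and 2(a), the left side is at least $\frac35G-\frac{8K}\eta(1+bG)$. By Lemmas 8(a) and 2(a), the right side is at most
$$\frac{K}{\eta^2\delta}\,\mathbb E\big[\|v\|^2+v^TM_Sv\big]\le\frac{R+2bG}{30b}.$$
Since $8Kb/\eta\le1/30$, these bounds give
$$\frac G2\le\frac{R}{30b}+\frac{8K}\eta .$$
Thus $bG\le R/15+\eta\delta$, which implies (4). By Proposition 5, $S$ is $\epsilon$-representative.

For (a), note that $(C_S^{-1})_{ii}=1/r_i(S-i)\le1/s_i(S-i)$. Lemma 6 and Cauchy–Schwarz give $\mathbb E\operatorname{tr}(C_S^{-1})\le|U|/\eta$. Also $\mathbb E|S|\ge0.9|U|$.

For (b), suppose $|U|\ge2k$. By the Eckart–Young theorem, the $|U|-k\ge|U|/2$ smallest eigenvalues of $C_U$ sum to at most $|U|\eta/20$. The corresponding eigenvalues of $B$ have mean at most $\eta/10+5\delta<\eta/8$. Convexity then gives $\operatorname{tr}(B^{-1})>4|U|/\eta$, contradicting Lemma 6. ∎

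### 5.3 The optimal exponent, up to a logarithm

The third factor of $\epsilon$ in Theorem 9 comes from taking $\delta$ proportional to $\epsilon$. If a logarithmic loss is allowed, $\delta$ can be constant. We use the selector theorem of Park and Pham. Let $U_p$ contain each element of $U$ independently with probability $p$.

**Theorem 10 ([15])** *There is an absolute constant $K_0\ge1$ with the following property. Let $0<p<1$, let $\Lambda$ be a family of non-negative vectors indexed by a finite set $U$, and put $f(A)=\sup_{a\in\Lambda}\sum_{i\in A}a_i$. Suppose $0<\mathbb Ef(U_p)<\infty$. Then there is a family $\mathcal H$ of subsets of $U$ with $\sum_{H\in\mathcal H}p^{|H|}\le1/2$ such that every $A$ with $f(A)\ge K_0\,\mathbb Ef(U_p)$ contains a member of $\mathcal H$.*

**Theorem 11** *There is an absolute constant $c>0$ such that, for any features in $\mathbb R^m$ of norm at most $1$ and any $0<\epsilon<1$, some $\epsilon$-representative random set is always $\big(c\,\epsilon^2/\log(4m/\epsilon)\big)$-diverse.*

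**Proof.** Use the selection rule with
$$\eta=\frac\epsilon2,\qquad\delta=\frac1{64K_0},\qquad L=8K_0\log_2\frac{2m}\eta,\qquad b=\frac{\eta^2\delta}{13L}.$$
If $U$ is empty, then $G=0$ and (4) holds. Otherwise, all pool features are nonzero, and $|U|\le2m$ because $0.9|U|\le\mathbb E|S|\le m$.

Put $y_i=(LI+M_U)^{-1/2}X_i$ and $f(A)=\|\sum_{i\in A}y_iy_i^T\|$. This has the form required by Theorem 10, with $a_i=\langle y_i,u\rangle^2$ for unit vectors $u$. We have $\|y_i\|^2\le1/L$ and $f(U)\le1$. For $p=4\delta$, the matrix Chernoff bound [18, Theorem 5.1.1] gives
$$\mathbb Ef(U_p)\le(e-1)p+\frac{\ln m}{L}\le\frac1{4K_0}.$$
So every $A$ with $f(A)\ge1/4$ contains a member of $\mathcal H$. These members are nonempty, since $\sum_Hp^{|H|}\le1/2$.

Suppose $f(T)>1/2$. Removing fewer than $L/4$ elements leaves $f$ above $1/4$. Hence $T$ contains disjoint members of $\mathcal H$ of total size at least $L/4$. Lemma 3(a) gives $\Pr[A\subseteq T]\le(p/2)^{|A|}$, so a union bound yields
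$$\Pr[f(T)>1/2]\le2^{-L/4}\sum_{k\ge1}\Big(\sum_{H\in\mathcal H}p^{|H|}\Big)^k\le2^{-L/4}\le\Big(\frac\eta{2m}\Big)^2 .$$

Apply Lemma 4 with $\chi\equiv1$, and split the expectation on its right side into two parts.

When $f(T)\le1/2$, we have $M_T\preceq LI+M_S$. By Lemma 2(a), this part is at most $L(R+2bG)$.

When $f(T)>1/2$, we use Lemma 2(c) on each of the at most $2m$ terms. By Cauchy–Schwarz, this part is at most $\eta(2+2\sqrt{bG})\le L(\eta+bG)$.

Therefore $13\,bG\le R+\eta+3bG$, which is (4). Proposition 5 completes the proof. ∎

### 5.4 Column selection and regression

Averaging over the features gives a single set, and the normalization can be removed.

**Corollary 12** *Let $A$ be a nonzero real matrix with $n$ columns, and let $0<\epsilon<1$. There is a set $S$ of columns such that*
$$\|A-P_SA\|_F^2\le\epsilon\|A\|_F^2\qquad\text{and}\qquad\lambda_{\min}(A_S^TA_S)\ge10^{-12}\epsilon^3\,\frac{\|A\|_F^2}{n}.$$

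**Proof.** Scale so that $\|A\|_F^2=n$. Apply Theorem 9 with $\epsilon/2$ to $X_j=A_j/\max(1,\|A_j\|)$. Then
$$\mathbb E\|A-P_SA\|_F^2\le\frac\epsilon2\sum_j\max(1,\|A_j\|^2)\le\epsilon n,$$
so some outcome satisfies the first inequality. Lengthening columns cannot decrease the least singular value, which gives the second. ∎

Since $\|P_SA\|_F^2\le|S|\,\|A\|^2$, this set has at least $(1-\epsilon)\|A\|_F^2/\|A\|^2$ columns. The restricted invertibility principle is thus a consequence.

**Corollary 13** *The random set of Theorem 9 satisfies, for every target $Z$,*
$$\big(\mathbb E\,r_Z(S)\big)^{1/2}\le\min_{\beta\in\mathbb R^n}\Big\{\Big\|Z-\sum_j\beta_jX_j\Big\|+\sqrt\epsilon\,\|\beta\|_1\Big\}.$$
*In every outcome, the least-squares coefficients $\alpha,\alpha'$ of any two targets $Z,Z'$ satisfy $\|\alpha-\alpha'\|^2\le10^{11}\epsilon^{-3}\|Z-Z'\|^2$.*

**Proof.** The map $Z\mapsto(\mathbb E\,r_Z(S))^{1/2}$ is a seminorm. It is at most $\|Z\|$ everywhere and at most $\sqrt\epsilon$ on each feature. The triangle inequality gives the first claim. The second follows from $\|C_S^{-1}X_S^T\|^2=1/\lambda_{\min}(C_S)$. ∎

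The right side of the first bound is the square-root Lasso objective. Under independent Gaussian label noise of variance $\sigma^2$, the setting of [6], the expected squared error of the coefficients is $\sigma^2\,\mathbb E\operatorname{tr}(C_S^{-1})$. By Theorem 9(a), this is at most $3/\epsilon$ times its value for equally many orthonormal features.

## 6 Examples and limits

In this section we show what cannot be improved. The first bound reflects the known sharpness of restricted invertibility (see [13]). We include a proof in our setting.

**Proposition 14** *Let $0<\epsilon<1$ and $b>(1-\sqrt{1-\epsilon})^2$, for example $b=\epsilon^2$. There are unit features for which every $b$-diverse set has average residual greater than $\epsilon$.*

**Proof.** Choose $0<\rho<1-\epsilon$ and $b'$ with $(1-\sqrt\rho)^2<b'<b$. Choose an integer $N$ with $(1-\epsilon)N/(\sqrt N+1)^2>\rho$. Let $Y$ be an $m\times Nm$ matrix of independent centered Gaussians of variance $1/m$, and let $X$ be $Y$ with normalized columns.

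As $m\to\infty$, with high probability all column norms of $Y$ are $1+o(1)$ and $\|X\|\le\sqrt N+1+o(1)$. A set with average residual at most $\epsilon$ satisfies $|S|\,\|X\|^2\ge(1-\epsilon)Nm$. It therefore has at least $k=\lceil\rho m\rceil$ elements.

For a fixed $k$-set $S$, let $g_S=\sum_l(\sqrt{b'}-\sigma_l(Y_S))_+$, summed over the singular values. The Marchenko–Pastur law [11] has lower edge $(1-\sqrt\rho)^2$, so $\mathbb Eg_S\ge am$ for some $a>0$ and all large $m$. By Mirsky's inequality, $g_S$ is $1$-Lipschitz in the standard Gaussian entries of $\sqrt m\,Y$. Gaussian concentration gives $\Pr[g_S=0]\le e^{-a^2m^2/2}$.

There are at most $2^{Nm}$ sets. So with high probability every $k$-set has $\lambda_{\min}(C_S)\le b'+o(1)<b$, and no set of size at least $k$ is $b$-diverse. ∎

**Averaging is necessary.** Take $n\ge3$ unit vectors with pairwise inner products $-1/(n-1)$. They are dependent, so a $b$-diverse set omits some $j$. For nonempty $S$, the all-ones vector is the bottom eigenvector of $C_S$, and
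$$R^2_{X_j}(S)=\frac{|S|}{(n-1)^2\lambda_{\min}(C_S)}\le\frac1{(n-1)b}.$$
Thus no single set represents every feature with a dimension-free $b$.

**Maximal diverse sets do not suffice.** Take $X_0=e_0$ and $X_j=(e_0+e_j)/\sqrt2$ for $j\ge1$. A set containing $X_0$ and $k$ other features has smallest eigenvalue at most $1/k$, as the coefficients $(-1,\sqrt2/k,\dots,\sqrt2/k)$ show. A $b$-diverse set containing $X_0$ therefore has fewer than $1/b$ other features, and every omitted feature has residual $1/2$. A method that selects $X_0$ must later discard it.

## 7 Conclusions

We showed that every data set contains a diverse and representative set of features, with a tradeoff that depends only on the accuracy. Two questions remain open. First, the best dimension-free eigenvalue bound lies between orders $\epsilon^3$ and $\epsilon^2$, and Theorem 11 suggests that $\epsilon^2$ is correct. Second, our selection rule optimizes over all pools and samples from a squared-determinant distribution. We do not know a polynomial-time algorithm with the same guarantee.
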